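# Community Detection in Noisy Chordal Networks: A Robust Leader-Follower Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The leader-follower algorithm of Shah and Zaman finds communities that are cliques by locating their loyal followers. An iterated version finds all communities of a chordal network, where communities may have any sizes and overlap in any tree-like pattern, but its guarantee requires an error-free input. We give a polynomial-time algorithm for an arbitrary chordal network on $n$ nodes in which each edge is observed independently with probability $p$ and each non-edge with probability $q<p$. The values $p$ and $q$ are known.

Let $\sigma=(1+\sqrt{nq})/(p-q)$. With high probability, and up to polylogarithmic factors in the errors, the algorithm outputs at most $n$ sets with two properties. Every community lies in an output set apart from $\sigma$ nodes, and every output set $L$ lies in a community apart from $\sigma+\sqrt{|L|/(p-q)}$ nodes. No separation between communities is assumed. Communities that differ sufficiently from all others are recovered exactly.

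When $q=0$, we also compute a tree decomposition of the observed graph whose width is optimal up to an additive $\tilde O(\sqrt{k/p}+1/p)$, where $k$ is the largest community size. Under the planted clique hypothesis, these square-root errors cannot be improved by a polynomial factor, already for some constant $p$ and $q$.

## 1 Introduction

Communities in a social network overlap, differ greatly in size, and are never observed perfectly. Some members of a community have no recorded tie, and some recorded ties belong to no community. Combinatorial methods cope with complicated overlaps, but one missing edge can change their answer. Statistical methods cope with noise, but usually need the communities to be disjoint, well separated, or placed at random. We look for a method that tolerates as much noise as the statistical methods on networks whose overlaps are chosen in the worst case from a broad class.

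### 1.1 Prior work

Shah and Zaman [1] proved that disjoint communities can be found exactly, whatever the edges between them, if each is a clique and has a *loyal follower*, a member with no outside neighbor. They asked for guarantees when communities are not cliques. With Parthasarathy [2] they extended the method to overlapping communities that form sequentially. The resulting networks are chordal, and their communities are found by repeatedly deleting a node whose neighbors form a clique. Their analysis assumes perfect observation, and they note that one missing edge turns a community into two.

For disjoint communities, noise is well understood through the planted partition model [3]. A community of size $m$ can be recovered once $m(p-q)$ exceeds $\sqrt{np}$ by logarithmic factors, regardless of the other sizes [4], [5].

For overlapping communities, Arora, Ge, Sachdeva and Schoenebeck [6] assume that each node has few memberships and that a density gap separates members from non-members. Other guarantees assume random memberships [7], [8]. In particular, Göbel, Ruff and Schiller [8] recover randomly placed overlapping cliques of size $\gg\sqrt{n\log n}$. These assumptions can all fail in a chordal network. There a node may lie in linearly many communities, and two communities may differ in one member.

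Finding a chordal network with small cliques that contains a given graph is the treewidth problem. Treewidth $k$ can be approximated within a factor $O(\sqrt{\log k})$ [9], and no constant factor is possible under the small-set expansion hypothesis [10]. Planted instances of a single vertex separator are studied in [11]. We know of no earlier recovery guarantee for arbitrary chordal networks under random noise.

### 1.2 Our contributions

We show that every chordal community structure can be approximately recovered in polynomial time at the noise level known for disjoint communities, up to logarithmic factors (Theorem 1). The guarantee holds for each community separately. If there are no spurious edges, the errors depend on $n$ only through logarithms, so small communities are resolved even when they overlap much larger ones.

There are two consequences. Communities that are sufficiently distinct are recovered exactly (Theorem 2). Also, the treewidth of a $p$-random subgraph of any chordal graph with clique number $k$ can be approximated within a factor $1+o(1)$, once $pk$ exceeds a fixed power of $\log n$ (Theorem 3).

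The main idea is a follower test in which each node descends its own implicit decision tree of candidate communities, guided by observations that no other node uses. Several ingredients have earlier sources.

- Branching on candidate sets is in the spirit of the container method [12].
- Scoring nodes by the diagonal of a matrix function is used in robust statistics [13].
- Lemma 1 is a variant of the chordal separator theorem [14], and Lemma 4 adapts an idea of Gyárfás, Hubenko and Solymosi [15].
- Our analysis of repeated tests resembles the sparse vector argument [16].
- Section 6.2 is a noisy form of decomposition by clique separators [17].

Our results do not contain the theorem of [1], which allows arbitrary edges between communities. Here those edges are random, apart from a bounded number at each node. The noise parameters must be known, and the logarithmic factors are large.

## 2 Community structure

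### 2.1 Communities and observations

A graph is *chordal* if it has no induced cycle of length four or more. Equivalently, its maximal cliques can be arranged in a tree so that those containing any given node form a subtree.

**Definition 1 (Community structure).** *A community structure is a chordal graph $H$ on a set $V$ of $n$ nodes. Its communities are its maximal cliques. The margin of a community $C$ is*
$$\gamma(C)=\min_{C'\ne C}|C\setminus C'|,$$
*where $C'$ ranges over the other communities. If there are none, $\gamma(C)=|C|$.*

The margin is at least the number of loyal followers, and it can be large when there are none. Every node $v\notin C$ has at least $\gamma(C)$ non-neighbors in $C$, since $v$ and its neighbors in $C$ lie in another community.

**Definition 2 (Observation).** *Let $0\le q<p\le1$ and $r\ge0$. Fix any graph $H'$ that differs from $H$ in at most $r$ pairs at each node. The observed network $G$ contains each pair independently, with probability $p$ if it is an edge of $H'$ and probability $q$ otherwise.*

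The purely random case is $r=0$. We measure the noise by
$$\rho=p-q,\qquad \sigma=r+\frac{1+\sqrt{nq}}{\rho},\qquad \sigma(x)=\sigma+\sqrt{x/\rho}.$$

### 2.2 Cliques, holes and splits

Cliques and neighbors refer to $H$ unless we say otherwise. The *defect* $\operatorname{def}(X)$ is the least number of nodes whose removal from $X$ leaves a clique. A *hole* is a pair of disjoint sets with no edge between them.

Let $A$ be the adjacency matrix of $H$ with ones on the diagonal, let $J$ be the all-ones matrix, and put $\bar A=J-A$. For a matrix $M$, we write $M[X]$ for a principal submatrix, $\|M\|$ for the spectral norm, and $M(Y,Z)=\sum_{u\in Y,v\in Z}M_{uv}$.

Logarithms are natural, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$. We assume $\sigma\le n$, since our theorems are otherwise trivial. For a large absolute constant $c_0$, put
$$\nu=\lceil c_0\sigma\log n\rceil,\qquad \theta(x)=c_0\,\sigma(x)\log^2n,$$
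$$T=\nu\lceil\log^{30}n\rceil,\qquad D=\lceil\log^{11}n\rceil,\qquad E=160DT.$$

No clique meets both sides of a hole. Noise hides exact holes, so we use a weaker notion. A *split* is a pair $(Y,Z)$ such that every clique has at most $T$ nodes in $Y$ or at most $T$ nodes in $Z$. We allow $Y=Z$.

### 2.3 Loyal followers under noise

A loyal follower of $H$ is a *simplicial* node, one whose neighbors form a clique. In $G$ it sees only a sample of its community, mixed with noise. It therefore cannot name the community. It can, however, recognize a side of a split that contains little of the community.

We arrange that polylogarithmically many such choices reduce $V$ to a set of small defect. A node is declared a follower if few of its neighbors were discarded along the way.

## 3 Robust leader-follower algorithm

The algorithm has two stages. The first defines a tree of candidate communities for each node. The second detects followers with these trees and removes them one at a time.

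### 3.1 Candidate communities

We divide the observations into a public part, which defines the trees, and one private part for each node. The trees may be too large to store, so their nodes are computed only when visited.

**Summary of candidate step**

1. Label each pair $\{u,v\}$ independently and uniformly as *public*, *owned by $u$*, or *owned by $v$*.
2. For $u\ne v$, let $\tilde G_{uv}=(G_{uv}-q)/\rho$. Let $W_{uv}=3\tilde G_{uv}$ for public pairs and $W_{uv}=0$ for other pairs. Give both matrices unit diagonal.
3. For each $u$, use semidefinite programming to find a symmetric, entrywise nonnegative matrix $B^u$ on $V\setminus\{u\}$ that minimizes $\|B^u-W[V\setminus\{u\}]\|$ to within $1$. Put $M^u=J-B^u$.
4. The tree $\mathcal T_u$ has root $V\setminus\{u\}$. A set $X$ is a leaf if $\|M^u[X]\|\le100\,\theta(|X|)$. Otherwise the deterministic procedure of Lemma 5 returns a pair $(Y,Z)$, and the children of $X$ are $X\setminus Y$ and $X\setminus Z$.

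So that the tree is always defined, we also stop at depth $D$ or when the procedure fails. With high probability neither happens.

### 3.2 Follower detection and community assignment

Let $R$ be the set of nodes not yet removed. The *score* $c_u(Y)$ is the sum of $\tilde G_{uv}$ over those $v\in Y\cap R$ for which $u$ owns $\{u,v\}$.

**Summary of detection and assignment step**

1. Start with $R=V$ and an empty list $\mathcal L$.
2. For each $u\in R$, descend $\mathcal T_u$ from the root. At a set $X$ with pair $(Y,Z)$, discard the side with the smaller score, choosing $Y$ in a tie. Let $X_u$ be the leaf reached, and put $L_u=X_u\cup\{u\}$.
3. Say that $u$ *passes* if $c_u(V\setminus L_u)\le12DT$.
4. Take the first passing node $u$ in a fixed order of $V$. Add $L_u$ to $\mathcal L$, remove $u$ from $R$, and return to step 2. Stop when no node of $R$ passes.

### 3.3 Main results

Let $\Lambda=\log^{50}n$. We have not tried to optimize the exponent. In each theorem, $H$ is an arbitrary community structure and $G$ follows Definition 2. The algorithm receives $G,p,q,r$, and the conclusions hold with probability $1-O(1/n)$.

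**Theorem 1.** *The robust leader-follower algorithm runs in polynomial time and outputs a list $\mathcal L$ of at most $n$ sets with the following properties.*

*(a) For every $L\in\mathcal L$, some community $C$ has $|L\setminus C|\le\Lambda\sigma(|L|)$.*

*(b) For every community $C$, some $L\in\mathcal L$ has $|C\setminus L|\le\Lambda\sigma$.*

*(c) If $\gamma(C)\ge\Lambda\sigma$, the set in (b) can be chosen so that also $|L\triangle C|\le|C|\sqrt{\Lambda\sigma/\gamma(C)}$.*

**Theorem 2.** *One can compute in polynomial time a family of at most $n$ sets that includes every community $C$ with $\gamma(C)\ge\Lambda\sigma(|C|)$. If all communities satisfy this inequality, the family is exactly the set of communities.*

**Theorem 3.** *Suppose $q=0$ and $H'\subseteq H$, and let $k$ be the largest community size. One can compute in polynomial time a tree decomposition of $G$ of width at most $\operatorname{tw}(G)+\Lambda\sigma(k)$ in which every bag has defect at most $\Lambda\sigma(k)$.*

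Theorem 1 is proved in Section 5, and the other two in Section 6.

## 4 Consequences and limits

In this section $r=0$.

### 4.1 Disjoint communities

If $H$ is a disjoint union of cliques, then $\gamma(C)=|C|$. Theorem 2 recovers every community with
$$|C|(p-q)\ge(1+\sqrt{nq})\log^{O(1)}n.$$
For $p=O(q)$, this is the threshold of [4], [5] with worse logarithms. The same threshold holds for any community of a chordal structure whose margin is proportional to its size.

### 4.2 Heavily overlapping communities

Suppose all communities have size $k$, as in a $(k-1)$-tree, where the margins equal one. By (a) and (b), every community is within symmetric difference $\tilde O(\sigma(k))$ of an output set.

If also $q=0$, the relative error is $\tilde O(1/\sqrt{pk})$. It therefore suffices that a member sees polylogarithmically many others in each of its communities. The same condition makes Theorem 3 a $(1+o(1))$-approximation of treewidth.

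### 4.3 The square-root barrier

The planted clique hypothesis concerns $G(n,1/2)$ and the same graph with a clique planted on $\lceil n^{1/2-\varepsilon}\rceil$ random nodes. It says that, for every fixed $0<\varepsilon<1/2$, no randomized polynomial-time algorithm distinguishes them with probability $1-o(1)$.

**Proposition 1.** *Assume this hypothesis, and fix $0<\varepsilon<1/2$. For $(p,q)=(1,\frac12)$ and for $(p,q)=(\frac12,0)$, no polynomial-time algorithm achieves (a) and (b) with errors $n^{1/2-\varepsilon}$ for all $H$ with probability $1-o(1)$. In the second case, none achieves width $\operatorname{tw}(G)+k^{1/2-\varepsilon}$.*

*Proof.* Plant a clique of size $m=\lceil n^{1/2-\varepsilon/2}\rceil$. Under (a) and (b), the size of the largest output set estimates $k$ to within $o(m)$. For $(p,q)=(1,\frac12)$, the two inputs are already observations of structures with $k=1$ and $k=m$.

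For $(p,q)=(\frac12,0)$, divide $V$ into two fixed halves, resample the pairs inside each half, and take the complement. With no planted clique, this is an observation of the complete graph. Otherwise it is an observation of the complete graph minus all edges between the two parts of the planted set. That graph is chordal, and $k\le n-m/3$ with probability $1-o(1)$.

Finally, $\operatorname{tw}(G)\ge n-O(\log n)$ in the first situation, by Section 6.2, and $\operatorname{tw}(G)<k$ in the second. ∎

## 5 Proof of Theorem 1

We first show that the trees are shallow and consist of splits. We then show that the follower test always lets some node pass, and that a passing node keeps nearly all of each community that is still intact.

We use the following published results.

- **Chordal graphs [18].** A chordal graph has at most $n$ maximal cliques, and its induced subgraphs are chordal. It is complete or has two non-adjacent simplicial nodes.
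- **Separators [19], [9].** Fix $2/3\le a<a'<1$. Consider a graph on $N$ nodes with nonnegative node costs, and node weights of total one. A deterministic polynomial-time algorithm deletes nodes so that all components have weight at most $a'$. Its cost is $O(\log N)$ times the least cost of achieving weight at most $a$.
- **Cut norm [20].** The norm $\max_{Y,Z}|M(Y,Z)|$ is within constant factors of a norm given by a semidefinite program.
- **Bernstein inequalities [21].** A sum of independent centered variables bounded by $m$, with total variance $v$, exceeds $\sqrt{2\lambda v}+\lambda m$ in absolute value with probability at most $2e^{-\lambda}$. A symmetric $n\times n$ matrix with independent centered entries, each bounded by $m$ and of variance at most $v$, has norm $O(\sqrt{nv\log n}+m\log n)$ with probability $1-n^{-2}$.

### 5.1 Holes and weights

**Lemma 1.**

*(i) If $K,K'$ are disjoint cliques, the neighborhoods in $K$ of the nodes of $K'$ are nested.*

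*(ii) Let $w$ be a probability distribution on $X$ in which cliques weigh at most $1-3\beta$ and nodes weigh at most $\beta$. Then $X$ has a partition $(Y,S,Z)$ such that $S$ is a possibly empty clique, $(Y,Z)$ is a hole, and $w(Y),w(Z)\ge\beta$.*

*(iii) Every $X$ contains a hole with both sides of size at least $\operatorname{def}(X)/3$. Hence $\operatorname{def}(X)\le3\|\bar A[X]\|$.*

*Proof.* (i) Two incomparable neighborhoods would give an induced four-cycle.

(ii) Work in $H[X]$. It suffices to find a clique $S$ and a union $Y$ of components of $H[X]-S$ with $\beta\le w(Y)\le2\beta$. If all components of $H[X]$ weigh less than $\beta$, collect them greedily. Otherwise choose a minimal connected set $Q$ such that $w(Q)\ge\beta$ and its set $S_0$ of outside neighbors is a clique. We are done unless $w(Q)>2\beta$.

Some $v\in Q$ is adjacent to all of $S_0$. Indeed, $H[Q\cup S_0]$ has a simplicial node in $Q$. If $|Q|>1$, deleting that node leaves a connected set in which every node of $S_0$ still has a neighbor. Repeat until one node remains.

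Now $S=S_0\cup\{v\}$ is a clique. By minimality, each component of $Q\setminus\{v\}$ weighs less than $\beta$. Their total exceeds $\beta$, so we can collect them greedily.

(iii) If $\operatorname{def}(X)\ge3$, apply (ii) to the uniform distribution. If the defect is one or two, use any non-edge. A hole $(Y,Z)$ gives $\|\bar A[X]\|\ge\sqrt{|Y||Z|}$. ∎

To measure progress, let $t=\lceil100\log n\rceil$. For a symmetric matrix $M$ with $M[X]\ne0$, define
$$\Phi(X)=\operatorname{tr}\big(M[X]^{2t}\big),\qquad w_v=\frac{(M[X]^{2t})_{vv}}{\Phi(X)}.$$
We call the probability distribution $w$ the *spectral weights* of $X$.

**Lemma 2.** *For $Y\subseteq X$, we have $\Phi(X\setminus Y)\le(1-w(Y))\Phi(X)$. If $K\subseteq X$ and $\|M[K]\|\le\|M[X]\|/100$, then $w(K)\le0.52$.*

*Proof.* Jensen's inequality gives $(z^\top M[X]z)^{2t}\le z^\top M[X]^{2t}z$ for unit vectors $z$. Sum this over an orthonormal eigenbasis of $M[X\setminus Y]$, padded with zeros, to obtain the first claim.

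For the second, scale so that $\|M[X]\|=1$. Write a unit eigenvector with eigenvalue $\mu$ as $(a,b)$, where $a$ is its part on $K$. The rows in $K$ of the eigenvalue equation give
$$|\mu|\,\|a\|\le0.01\|a\|+\|b\|.$$
If $|\mu|\ge0.99$, it follows that $\|a\|^2\le0.511$. Now $w(K)$ is the average of $\|a\|^2$ over an eigenbasis, with weights proportional to $\mu^{2t}$. Eigenvalues with $|\mu|<0.99$ have total weight at most $n(0.99)^{2t}\le1/n$. ∎

### 5.2 Controlling the noise

Call a symmetric matrix $B$, indexed by a subset of $V$, *faithful* if it has two properties. First, whenever $|Y|,|Z|\le b$,
$$|(B-A)(Y,Z)|\le\sqrt{A(Y,Z)\,b\nu}+b\nu. \tag{1}$$
Second, every set $X$ has a subset $X^\circ$ with
$$|X\setminus X^\circ|\le\nu,\qquad\|(B-A)[X^\circ]\|\le\theta(|X|). \tag{2}$$
These statements cover all sets, including sets chosen after seeing $B$.

**Lemma 3.** *With probability $1-O(n^{-2})$, the matrix $\tilde G$ and all the matrices $B^u$ are faithful.*

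*Proof.* Let $A'$ be the adjacency matrix of $H'$ with unit diagonal. Write $G_{uv}=\xi_{uv}+\zeta_{uv}$, where the two terms indicate disjoint events of probabilities $q$ and $\rho A'_{uv}$.

Then $W=B_0+\Xi$. On public pairs, $B_0$ has entries $3\zeta_{uv}/\rho$ and $\Xi$ has entries $3(\xi_{uv}-q)/\rho$. Both vanish on other pairs, and $B_0$ has unit diagonal. The matrix Bernstein inequality gives $\|\Xi\|=O(\sigma\log n)$.

Since $B_0$ is nonnegative, $B^u$ is within $2\|\Xi\|+1$ of $B_0[V\setminus\{u\}]$. Also $\|A'-A\|\le r$. So on $V\setminus\{u\}$, the matrices $B^u-A$ and $B_0-A'$ differ by $O(\sigma\log n)$ in norm.

The mean of $B_0$ is $A'$, and $B_0(Y,Z)$ has variance at most $6A'(Y,Z)/\rho$. Apply Bernstein's inequality with a union bound over at most $(n+1)^{2b}$ pairs of sets for each $b$. For an integer $s=O(\log n/\rho)$, we obtain
$$|(B_0-A')(Y,Z)|\le\sqrt{A'(Y,Z)\,bs}+bs\qquad\text{whenever }|Y|,|Z|\le b.$$
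As $A'(Y,Z)\le A(Y,Z)+rb$, this proves (1) for large $c_0$.

For (2), let $x=|X|$ and $X^\circ=\{v\in X:B_0(v,X)\le3x\}$. The last display, applied to $s$ nodes of $X$ and to $X$ itself, shows that $|X\setminus X^\circ|<s$. For $Y,Z\subseteq X^\circ$ of sizes $a\le b$,
$$|(B_0-A')(Y,Z)|\le\min\{3ax,\ \sqrt{abxs}+bs\}\le3\sqrt{abxs}.$$

We pass from sets to vectors by a standard level-set argument (compare [22]). A nonnegative unit vector $z$ equals $\int_0^\infty\mathbf 1_{\{z>h\}}\,dh$. With its entries in decreasing order,
$$\int_0^\infty\sqrt{|\{z>h\}|}\,dh=\sum_i z_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\log n}.$$
Separating positive and negative parts gives $\|(B_0-A')[X^\circ]\|=O(\sqrt{xs}\log n)$, which proves (2).

The proof for $\tilde G$ is the same, with every pair public and without the factor 3 in the entries. ∎

We record three consequences of (1). A hole with sides of size at most $b$ has $B(Y,Z)\le b\nu$. If $a=\min(|Y|,|Z|)\ge\nu$, then
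$$|(B-A)(Y,Z)|\le2\sqrt{\nu/a}\;|Y||Z|. \tag{3}$$
Finally, for nonnegative $B$,
$$B(v,Z)\le T/2\ \text{ for all }v\in Y\quad\Longrightarrow\quad(Y,Z)\text{ is a split}. \tag{4}$$
Indeed, by (3), any two $T$-element subsets $Y',Z'$ of a clique have $B(Y',Z')>T^2/2$.

### 5.3 Finding splits

In this subsection $B$ is faithful and nonnegative, $M=J-B$, and $\epsilon=10^{-6}$. All procedures are deterministic and run in polynomial time.

**Lemma 4.** *Given $P$ of size $x\ge\nu\log^{25}n$, we can find either a split in $P$ with both sides of size at least $x/20$, or a set $Q\subseteq P$ with $|Q|=\Omega(x/\log^6n)$ and $\operatorname{def}(Q)\le\epsilon|Q|$.*

*Proof.* Put $\alpha=\log^{-2}n$.

*Small cliques.* Form a graph in which every two nodes $u,v\in P$ are joined through a new node of weight zero and cost $B_{uv}$. Give each node of $P$ weight $1/x$ and cost $\nu/\alpha$.

Suppose all cliques in $P$ have size at most $\alpha x$. Lemma 1(ii) with $\beta=0.3$ gives a partition $(Y,S,Z)$. Deleting $S$ and the new nodes between $Y$ and $Z$ costs at most $2\nu x$, and leaves components of weight at most $0.7$.

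The separator algorithm therefore achieves weight $0.75$ at cost $O(\nu x\log n)$. It deletes only $O(x/\log n)$ nodes of $P$. Group the remaining nodes, by components, into sets $Y,Z$ of size at least $x/10$. Then $B(Y,Z)=O(\nu x\log n)$. Remove from $Y$ the $o(x)$ nodes with $B(v,Z)>T/2$. By (4), the result is a split.

The sizes and the hypothesis of (4) can be checked. If this attempt fails, $P$ contains a clique of size greater than $\alpha x$.

*A large clique.* By (1), the cut norm of $(B-A)[P]$ is at most $2x^2\sqrt{\nu/x}$. Minimize the semidefinite version of the cut norm of $F-B[P]$ over symmetric $F\in[0,1]^{P\times P}$ with unit diagonal. Since $A[P]$ is feasible, the cut norm of $F-A[P]$ is at most $\eta x^2$, where
$$\eta=O(\sqrt{\nu/x})=o(\alpha^6).$$

Let $\bar F=J-F$ and $\delta=\epsilon^2/18$. With averages over independent uniform nodes of $P$, define
$$g(y)=\mathbb E_{a,b}\,y_ay_b\big(1-\bar F_{ab}/\delta\big),\qquad\pi=\mathbb E_{u,v,a}\,\bar F_{uv}F_{ua}F_{va}.$$

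In an average of a product of entries on distinct pairs of variables, replacing $F$ by $A$ in one factor changes the value by at most $\eta$. This holds because, with the other variables fixed, the remaining factors form a product of $[0,1]$-valued functions of the two endpoints. The large clique and the absence of induced four-cycles thus give
$$\mathbb E\,F_{ua}F_{ub}\ge\alpha^3-2\eta,\qquad\mathbb E\,\bar F_{uv}\bar F_{ab}F_{ua}F_{va}F_{ub}F_{vb}\le6\eta.$$

Write $F_u$ for a row of $F$ and $\circ$ for the entrywise product. Using Cauchy–Schwarz for the second inequality, we get
$$\mathbb E_u\,g(F_u)\ge\alpha^3-2\eta-\pi/\delta,\qquad\mathbb E_{u,v}\,\bar F_{uv}\,g(F_u\circ F_v)\ge\pi^2-6\eta/\delta.$$
Use the first if $\pi\le\delta\alpha^3/2$, and the second otherwise. In either case, one of the vectors $F_u$ or $F_u\circ F_v$ has $g\ge\delta^2\alpha^6/5$. We try them all.

The function $g$ is convex in each coordinate, so we can round the coordinates to $0$ or $1$ in turn without decreasing it. The resulting set $Q$ satisfies
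$$|Q|^2-\bar F(Q,Q)/\delta\ge\delta^2\alpha^6x^2/5.$$
Hence $|Q|=\Omega(\alpha^3x)$ and $\bar A(Q,Q)\le\delta|Q|^2+\eta x^2\le2\delta|Q|^2$. Bounding the spectral norm by the Frobenius norm in Lemma 1(iii) gives $\operatorname{def}(Q)\le3\sqrt{2\delta}\,|Q|=\epsilon|Q|$. ∎

**Lemma 5.** *If $\|M[X]\|>100\,\theta(|X|)$, we can find a split in $X$ whose sides each have spectral weight at least $\log^{-8}n$.*

*Proof.* *Heavy nodes.* The set $Y_0=\{v:w_v>1/T\}$ has fewer than $T$ nodes. If $w(Y_0)\ge0.01$, return $(Y_0,Y_0)$. Otherwise let $w'$ be $w$ conditioned on $X\setminus Y_0$. Then $w'_v\le2/T$ and $w\ge0.99w'$. Weights below refer to $w'$.

*Many non-edges.* On a clique $K\subseteq X$, the matrix $M$ agrees with $A-B$. By (2) and Lemma 2,
$$w'(K)\le0.52/0.99+2\nu/T\le0.55.$$
Lemma 1(ii) gives a hole whose sides weigh at least $0.15$, so $w'^\top\bar Aw'\ge0.045$.

The level sets $X_h=\{w'>h\}$, for $0\le h\le2/T$, satisfy $\int|X_h|\,dh=1$ and $\int\sqrt{|X_h|}\,dh\le\sqrt{2/T}$. Integrating (1) over pairs of level sets gives
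$$|w'^\top(B-A)w'|\le2\sqrt{2\nu/T}+4\nu/T=o(1).$$
Hence $w'^\top Mw'\ge0.04$. All entries of $M$ are at most one, so
$$X_1=\{u\in X:(Mw')_u\ge0.02\}$$
has weight at least $0.02$.

*Two sets of small defect.* Any set of weight at least $0.005$ has a subset $P$ of weight $\Theta(1/\log n)$ on which the weights differ by a factor of at most two. To find it, ignore weights below $n^{-2}$, take the heaviest dyadic class, and trim it if necessary. Such a set has $\Omega(T/\log n)$ nodes, so Lemma 4 applies. If that lemma returns a split, we are done.

Applying this to $X_1$, we may assume we obtain a set $Q\subseteq X_1$ of small defect. Then $\sum_vw'_vM(v,Q)\ge0.02|Q|$. Thus
$$X_2=\{v\in X\setminus Q:M(v,Q)\ge0.01|Q|\}$$
has weight at least $0.01-o(1)$. A second application gives $Q'\subseteq X_2$. Both $Q$ and $Q'$ have weight $\Omega(\log^{-7}n)$, size at least $\nu\log^{20}n$, and defect at most an $\epsilon$ fraction of their size.

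*A hole between them.* Let $K\subseteq Q$ and $K'\subseteq Q'$ be largest cliques. Let $K''$ consist of the $\lceil\epsilon|Q'|\rceil$ nodes of $K'$ with the most neighbors in $K$. By (3),
$$\bar A(K'',Q)\ge(0.01-o(1))|K''||Q|.$$
So some node of $K''$ has at least $0.009|Q|$ non-neighbors in $K$. By Lemma 1(i), these nodes form a hole with $K'\setminus K''$.

*Finding a split.* Put $b=\max(|Q|,|Q'|)$. Over $Y\subseteq Q'$ and $Z\subseteq Q$, maximize
$$\frac{|Y|}{|Q'|}+\frac{|Z|}{|Q|}-\frac{B(Y,Z)}{10^4b\nu}.$$
This is a minimum cut problem, with arcs from a source to $Q'$, from $Q'$ to $Q$, and from $Q$ to a sink. The hole above has value at least $1.008$. So the optimum satisfies
$$|Y|\ge0.008|Q'|,\qquad|Z|\ge0.008|Q|,\qquad B(Y,Z)\le10^4b\nu.$$

Take the side that lies in the larger of $Q$ and $Q'$. Remove its nodes whose total $B$-weight to the other side exceeds $T/2$. Only $O(b\nu/T)=o(b)$ nodes are removed. By (4) the result is a split, and both sides weigh $\Omega(\log^{-7}n)$. ∎

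At the root of $\mathcal T_u$ we have $\Phi\le e^{O(\log^2n)}$, because $\|M^u\|\le n^{O(1)}$. Every set that fails the norm test has $\Phi\ge1$. By Lemmas 2 and 5, each step multiplies $\Phi$ by at most $1-\log^{-8}n$.

So, on the event of Lemma 3, every tree has depth $O(\log^{10}n)<D$. All its pairs are splits, and all its leaves satisfy the norm test.

### 5.4 The follower test

Let $a_u(Y)$ count the neighbors $v\in Y\cap R$ of $u$ for which $u$ owns $\{u,v\}$. We claim that, with probability $1-O(n^{-2})$, every score computed by the algorithm satisfies
$$\tfrac12a_u(Y)-T\le c_u(Y)\le\tfrac32a_u(Y)+T. \tag{5}$$

The difficulty is that $R$ depends on earlier tests. Fix $u$, and condition on all labels and on all observations except those owned by $u$. This fixes all the trees.

Consider the run in which $u$ is never allowed to pass. That run is now determined, and it produces at most $n$ sets $R$. The real run has the same sets $R$ for as long as $u$ is present. Each pair consisting of a set $R$ and a node of $\mathcal T_u$ gives at most two scores. So all scores of $u$ belong to a fixed family of at most $n2^{D+2}$ sums.

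Such a sum has independent terms of range at most $1/\rho$. Its mean is within $r$ of $a_u(Y)$, and its variance is at most $(a_u(Y)+r)/\rho+nq/\rho^2$. Bernstein's inequality with $\lambda=2D$ gives
$$|c_u(Y)-a_u(Y)|\le\tfrac12a_u(Y)+4D\sigma$$
except with probability $2e^{-2D}$. Since $4D\sigma\le T$, a union bound proves (5).

*Some node passes.* Let $u$ be simplicial in $H[R]$. At every split, one side has $a_u\le T$, and hence score at most $2.5T$. The discarded side therefore has score at most $2.5T$, and so has $a_u\le7T$. Summing along the path gives $a_u(V\setminus L_u)\le7DT$. By (5), $u$ passes. The algorithm therefore removes every node.

*Every community is kept.* The tree $\mathcal T_u$ is independent of the labels of the pairs containing $u$. Consider a leaf $X$ and a community $C\ni u$ with $|C\setminus(X\cup\{u\})|\ge E$. By a Chernoff bound, $u$ owns at least one sixth of its pairs with this set, except with probability $e^{-E/24}$. There are at most $n^22^D$ triples $(u,X,C)$, so with probability $1-O(n^{-2})$ this holds for all of them.

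Now fix a community $C$, and let $u$ be its first member to be removed. At that moment $C\subseteq R$. Since $u$ passes, (5) gives
$$a_u(V\setminus L_u)\le26DT<E/6.$$
Writing $L_C$ for the set $L_u$ that is output, we conclude that
$$|C\setminus L_C|\le E. \tag{6}$$
As $E=O(\sigma\log^{42}n)$, this proves (b).

### 5.5 Accuracy of the output sets

By the norm test and (2), every $L\in\mathcal L$ has a subset $L^\circ$ with
$$|L\setminus L^\circ|\le\nu+1,\qquad\|\bar A[L^\circ]\|\le101\,\theta(|L|). \tag{7}$$
By Lemma 1(iii), a largest clique of $L^\circ$ misses at most $305\,\theta(|L|)$ nodes of $L$. This proves (a).

**Lemma 6.** *Let $C$ have margin $\gamma\ge4E$, and let $L\in\mathcal L$ satisfy $|C\setminus L|\le\gamma/4$. Then $|L|\le2|C|$ and*
$$|L\setminus C|=O\big(\theta(|C|)+\theta(|C|)^2/\gamma\big)=O\Big(|C|\sqrt{\sigma/\gamma}\,\log^2n\Big).$$

*Proof.* Let $x=|L|$, and let $K$ be a largest clique in $L^\circ$. Since $|C\setminus L^\circ|\le\gamma/2$, each node of $K\setminus C$ has at least $\gamma/2$ non-neighbors in $C\cap L^\circ$. By Lemma 1(i), these nodes have that many common non-neighbors.

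Then (7) gives $|K\setminus C|\,\gamma/2\le(101\,\theta(x))^2$, so
$$|L\setminus C|=O\big(\theta(x)+\theta(x)^2/\gamma\big).$$
Here $x\ge3\gamma/4\ge\sigma\ge1/\rho$, so $\theta(x)=O(\sqrt{x\sigma}\log^2n)$. The bound is therefore $O(x\sqrt{\sigma/\gamma}\log^2n)=o(x)$. Hence $x\le2|C|$, and both estimates follow. ∎

Apply Lemma 6 to $L_C$. Together with $|C\setminus L_C|\le E\le|C|\sqrt{E/\gamma}$, it gives (c).

### 5.6 Computational complexity

There are at most $n^2$ follower tests, and each visits at most $D+1$ sets of one tree. A visit requires one norm test and at most one call to Lemma 5. That call uses a matrix power and a bounded number of separator, semidefinite and minimum cut computations. The running time is therefore polynomial. This completes the proof of Theorem 1. ∎

## 6 Proofs of Theorems 2 and 3

We work on the events of Section 5. From now on, $M=J-\tilde G$.

### 6.1 Exact recovery

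Put $\tau(x)=\theta(x)+E$. Call $C$ *distinct* if $\gamma(C)\ge\Lambda\sigma(|C|)$. This implies $\gamma(C)\ge\tau(|C|)\log^3n$.

Order $\mathcal L$ by decreasing size. Discard $L$ if any earlier set $L'$, discarded or not, has $|L\setminus L'|\le\tau(|L|)\log n$. For each surviving $L$, put $h=\tau(|L|)\log^2n$. Starting from $Y=L$, apply the map
$$Y\longmapsto\{v\in V:M(v,Y)\le h\}$$
a total of $\lceil\log_2n\rceil+1$ times. Output the resulting sets, without repetitions.

*Every distinct community is close to a survivor.* Let $L$ be the first set in the order with $|C\setminus L|\le\gamma(C)/4$. By (6) it exists, and $|L|\ge|C|-E$. Lemma 6 gives $|L\setminus C|=O(\tau(|C|))$, and therefore
$$|L\triangle C|=O(\tau(|C|)). \tag{8}$$
If $L'$ caused $L$ to be discarded, then $|C\setminus L'|=O(\tau(|C|)\log n)\le\gamma(C)/4$. This contradicts the choice of $L$.

*If all communities are distinct, every survivor is close to one.* Given a survivor $L$, choose $C$ with $|L\setminus C|\le305\,\theta(|L|)$. By (6), $|L\setminus L_C|\le\tau(|L|)\log n$, so $L_C$ does not precede $L$. Hence
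$$|L|\ge|C|-E\ge\gamma(C)/2.$$
This gives $\theta(|L|)=o(|L|)$, so $|L|\le2|C|$, and (8) follows.

*The iteration turns (8) into equality.* By Bernstein's inequality, with probability $1-O(n^{-2})$, all nodes $v$ and communities $C$ satisfy
$$|M(v,C)-\bar A(v,C)|=O(\sigma(|C|)\log n).$$
Let $C$ be distinct and let $L$ satisfy (8). Then $M(v,C)\le h/2$ for $v\in C$, and $M(v,C)\ge3h/2$ for $v\notin C$. In particular, $C$ is a fixed point.

Suppose $1\le m=|Y\triangle C|\le|L\triangle C|$. Every node misplaced in the next step has $|M(v,\Delta)|\ge h/4$ for $\Delta=Y\setminus C$ or for $\Delta=C\setminus Y$. If more than $m/2$ nodes are misplaced, some set $Z$ of $\lceil m/8\rceil$ of them shares both $\Delta$ and the sign. Then $|M(Z,\Delta)|\ge mh/32$. But (1) gives
$$|M(Z,\Delta)|\le m^2+m\sqrt{m\nu}+m\nu=o(mh).$$
So each step at least halves the error, and the iteration ends at $C$. This proves Theorem 2. ∎

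### 6.2 Tree decomposition

Here $G\subseteq H$. By (3), any two disjoint $5\nu$-element subsets of a clique are joined by an edge of $G$. This has a standard consequence:

> $(*)$ In any tree decomposition of $G[U]$, every clique $K\subseteq U$ of $H$ has fewer than $15\nu$ nodes outside some bag.

To see this, note that each tree edge has a side on which fewer than $5\nu$ nodes of $K$ appear exclusively. Direct the edge away from that side, and take a sink. The nodes of $K$ outside its bag form groups of size less than $5\nu$, with no edges of $G$ between groups. If there were $15\nu$ such nodes, the groups could be merged into two sets of size at least $5\nu$, a contradiction. In particular,
$$\operatorname{tw}(G)\ge k-15\nu.$$

Let $k'=E+\max_{L\in\mathcal L}|L|$. By (6) and the bound $\operatorname{def}(L)\le305\,\theta(|L|)$, we have $k\le k'\le2k+2E$. Put
$$\tau=101\,\theta(k')+E=O(\sigma(k)\log^{42}n),\qquad T'=\tau\log^4n.$$
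By (2) and (7), every clique and every member of $\mathcal L$ becomes a set on which $M$ has norm at most $2\tau$ after deleting at most $2\nu+1$ nodes.

We decompose $G[U]$ recursively, starting from $U=V$. Apply the first rule that fits.

1. If $\|M[U]\|\le200\tau$, use the single bag $U$. A hole is an all-ones block of $M$, so Lemma 1(iii) gives $\operatorname{def}(U)\le600\tau$.
2. Let $w$ be the spectral weights of $U$, and let $Y_0=\{v:w_v>1/T'\}$. If $w(Y_0)\ge0.01$, decompose $G[U\setminus Y_0]$ and add $Y_0$ to every bag.
3. Otherwise let $w'$ be $w$ conditioned on $U\setminus Y_0$, and take the partition $(Y,S,Z)$ of Lemma 7 below. Decompose $G[Y\cup S]$ and $G[Z\cup S]$. In each decomposition, choose a bag containing the most nodes of $S$, and add the nodes of $S$ that it lacks to every bag. Join the two chosen bags.

Each rule produces a tree decomposition of $G[U]$.

**Lemma 7.** *In rule 3, we can find in polynomial time a partition $(Y,S,Z)$ of $U$ with no edge of $G$ between $Y$ and $Z$, with $w'(Y),w'(Z)\ge0.002$, and with $\operatorname{def}(S)=O(\tau\log n)$.*

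*Proof.* Node weights are at most $2/T'$. By Lemma 2, the intersection of $U$ with any clique or member of $\mathcal L$ weighs at most $0.55$. Lemma 1(ii) gives a partition $(Y^*,S^*,Z^*)$ in which $S^*$ is a clique and both sides weigh at least $0.15$.

By (6), some member of $\mathcal L$ misses at most $E$ nodes of $S^*$. Let $L$ be its intersection with $U$, and let $P=U\setminus L$. Then $w'(P)\ge0.45$.

*Case 1: both $Y^*\cap P$ and $Z^*\cap P$ weigh at least $0.02$.* Deleting $S^*\cap P$ from $G[P]$ leaves components of weight at most $0.98\,w'(P)$. The separator algorithm finds a set $S_0$ of $O(E\log n)$ nodes that leaves components of weight at most $0.99\,w'(P)$. Since $w'(S_0)=o(1)$, these components can be grouped into two sets of weight at least $0.002$. Take $S=L\cup S_0$.

*Case 2: one of them, say $Y^*\cap P$, weighs less than $0.02$.* Over partitions with no edge of $G$ between $Y$ and $Z$, minimize
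$$w'(L\setminus Y)+2w'(P\setminus Z)+\frac{|S\cap P|}{100E}.$$
The objective is affine in the indicators $y$ of $Y$ and $y'$ of $Y\cup S$. The constraints are $y_u\le y'_v$ whenever $u=v$ or $uv$ is an edge of $G$. They are totally unimodular, so the problem is solvable in polynomial time.

The partition $(Y^*,S^*,Z^*)$ has value at most
$$w'(L)-0.13+0.04+0.01+o(1)\le w'(L)-0.07.$$
So the optimum has $w'(Y)\ge0.07$, $w'(Z)\ge0.45-0.24$, and $|S\cap P|\le100E$.

The algorithm tries both procedures for every member of $\mathcal L$. It accepts any partition with the required weights and with $|S\setminus L|=O(E\log n)$. Since $\operatorname{def}(L)=O(\tau)$, the defect bound follows. ∎

*Width.* By Lemma 2, each recursive call multiplies $\Phi$ by at most $0.999$. So the recursion has depth $O(\log^2n)$. Rule 2 adds at most $T'$ nodes to a bag. By $(*)$, rule 3 adds at most $\operatorname{def}(S)+15\nu\le T'$.

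Every final bag therefore has defect $O(T'\log^2n)=O(\sigma(k)\log^{48}n)$. Its size exceeds $k$ by at most this amount. As $\operatorname{tw}(G)\ge k-15\nu$, the width bound follows.

*Running time.* In rule 3, a largest clique of $U$ has fewer than $5\nu$ nodes in one of $Y$ and $Z$. Both $Y\cup S$ and $Z\cup S$ contain a clique of size $|S|-\operatorname{def}(S)$. Hence
$$\operatorname{def}(Y\cup S)+\operatorname{def}(Z\cup S)\le\operatorname{def}(U)+\operatorname{def}(S)+5\nu,$$
$$\operatorname{def}(U)\ge\min(|Y|,|Z|)-5\nu=\Omega(T').$$
Rule 2 does not increase the defect. So the total defect on a level of the recursion grows by a factor of at most $1+O(\log^{-3}n)$ per level, and remains $O(n)$. Each level thus has $O(n)$ branching calls, and the running time is polynomial. This proves Theorem 3. ∎

## 7 Discussion and conclusion

The leader-follower method does not need to see cliques. If the underlying network is chordal, a node can test its own loyalty from a sparse and noisy sample of its ties. Removing the nodes that pass recovers all communities within the errors of Theorem 1. Up to logarithmic factors, communities with margin proportional to their size can be recovered exactly at the same noise level as disjoint communities.

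Three questions remain. The first is whether a fast algorithm can achieve these guarantees with small logarithmic factors and without knowing $p$ and $q$. The second is whether the observation probabilities may vary arbitrarily above $p$ and below $q$. The third is whether chordality can be replaced by the weaker assumption that the network has polynomially many maximal cliques. Our proof uses chordality for nested neighborhoods, balanced clique separators and the supply of followers, and an extension would need a substitute for each.
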